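# Proper Two-Party Learning of Halfspaces Needs Quadratic Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties hold labelled points from a known set of $n$ points in $\mathbb R^d$. Braverman, Kol, Moran, and Saxena showed that $\tilde O(d\log n)$ bits suffice to agree on some consistent classifier and that $\tilde O(d^2\log n)$ bits suffice to agree on a consistent halfspace. Their work left open whether the second factor $d$ is necessary. We prove that it is for deterministic protocols: once $\log n\ge d\log^2 d$, proper learning requires $\Omega(d^2\log n/\log^3 d)$ bits. The same bound holds for convex set disjointness. Our argument also gives a nearly quadratic lower bound for two-party convex minimisation.

## 1 Introduction

This paper determines, up to logarithmic factors in the dimension, how many bits two deterministic parties must exchange to find a separating halfspace over a large finite domain. The answer shows that insisting on a linear classifier can cost almost a factor $d$ in communication.

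A domain $\mathcal U\subset\mathbb R^d$ of $n$ points is known to Alice and Bob, and each of them holds labelled points from it. In *proper learning*, some halfspace is consistent with all labels and the parties must agree on one. In *convex set disjointness*, they hold $X,Y\subseteq\mathcal U$ and must decide whether the convex hulls of $X$ and $Y$ meet. The cost of a protocol is the number of bits exchanged in the worst case.

A proper learner decides convex set disjointness with two more bits. The parties label $X$ positive and $Y$ negative, stop the learner if it exceeds its budget, and check its output.

Braverman et al. [4] gave deterministic protocols of cost $\tilde O(d^2\log n)$ for both problems, where the tilde hides logarithms of $d$. Their lower bound is linear in $d$. Our main result matches their upper bound. Logarithms are to base two, and $c,C$ denote positive absolute constants.

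**Theorem 1.** *For $d\ge C$ and $\log n\ge C\log^3d$, there is a domain of $n$ points in $\mathbb R^d$ on which every deterministic protocol for convex set disjointness, or for proper learning, costs at least*
$$\frac{c\,d\log n}{\log^3 d}\,\min\Big\{d,\frac{\log n}{\log^2d}\Big\}.$$
*In particular, the worst-case cost of both problems is $\tilde\Theta(d^2\log n)$ when $\log n\ge d\log^2d$.*

Tsitsiklis and Luo [12] left a similar gap, linear against quadratic in $d$, for minimising a sum of two convex functions. We obtain the quadratic dependence at high accuracy.

**Theorem 2.** *Let $d\ge C$ and $\log(1/\varepsilon)\ge C\log^2d$. Suppose Alice and Bob hold convex $1$-Lipschitz functions on the Euclidean unit ball of $\mathbb R^d$. Every deterministic protocol that agrees on an $\varepsilon$-minimiser of their sum costs at least $c\,d^2\log(1/\varepsilon)/\log^3d$.*

Section 2 introduces a promise problem with many independent stages and packs about $d$ of them into $d$ dimensions. Section 3 shows that each stage costs about $d\log n$ bits. We discuss limitations in Section 4 and earlier work in Section 5. The longer proofs follow in Section 6 and the appendix.

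## 2 From Equal Columns to Convex Hulls

The promise problem has $R$ *stages* of $M$ *columns* each. Throughout, the parameters satisfy
$$N=RM,\qquad M\ge4,\qquad D\ge10^5M\log N,\qquad Q=2^b\ge RD,\tag{1}$$
and $N$ is sufficiently large.

Put $B=Q^{C_0\lceil\log N\rceil}$, where the absolute constant $C_0$ is chosen in Section 3. A *certificate* consists of a vector $\psi\in\mathbb Z^{D+M}$ with $\|\psi\|_\infty\le B$ and one bit, its *flag*. Let $\mathbb F$ be the smallest finite field of characteristic two that maps onto the set of certificates, and fix such a map. Then $Q^D\le|\mathbb F|\le 2^{O(Db\log N)}$.

Each party's input lies in $\Sigma^N$, where
$$\Sigma=\{0,\dots,Q-1\}^D\times\mathbb F^4 .$$
We call the two parts of a column its *content* and its *key*. For large $N$ we have $\log|\Sigma|\le Q^2$.

Within a stage, we write $(a_j,u_j)$ for Alice's columns and $(b_j,v_j)$ for Bob's. With $e_j$ the $j$th unit vector, let $w^A(j)=(a_j,e_j)$ and $w^B(j)=(b_j,e_j)$ in $\mathbb Z^{D+M}$.

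**Definition 3.** A stage is *certified* if it has a column $j^*$ with $a_{j^*}=b_{j^*}$ such that the certificate encoded by $\langle u_{j^*},v_{j^*}\rangle$ satisfies
$$\psi\cdot w^A(j)\ge\mathbf 1[j\ne j^*]\quad\text{and}\quad\psi\cdot w^B(j)\le0\qquad\text{for all }j.$$
The column $j^*$ is then unique. In the *certified equality problem*, all stages are promised to be certified, and the parties must decide whether all $R$ flags equal one.

**Proposition 4.** *If $D$ divides $R$, the certified equality problem reduces without communication to convex set disjointness on a domain of $2^{O(Db\log N)}$ points in $\mathbb R^{9R+1}$.*

The proof is given in Section 6. It lets $D$ stages share the same coordinates at rapidly decreasing scales. A constraint for one stage must then subtract the contributions of all earlier stages. As the entries of $\psi$ are bounded, each contribution takes only $O(b\log N)$ bits to describe, so the domain stays small.

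**Theorem 5.** *Every deterministic protocol for the certified equality problem costs more than $RM^2b/12$ bits.*

## 3 Communication Complexity

We prove Theorem 5 with an adversary. It starts with identical inputs and gives up the equality of three columns for every $Mb$ bits sent.

The main difficulty is the bound on $\psi$. Making columns unequal one after another leads to a triangular linear system, whose solution may have entries exponential in $M$. To prevent this, the adversary always chooses the columns whose change has the least linear effect on the columns already given up.

### 3.1 The adversary

A column is *open*, *released*, or *sliced*. Let $O$ and $K$ be the sets of open and released columns. The adversary maintains a node of the protocol tree, a probability measure $\mu$ on $\Sigma^O$ with support $T$, and for each $\tau\in T$ two inputs $\alpha(\tau),\beta(\tau)$ that equal $\tau$ on $O$.

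Every pair $(\alpha(\tau),\beta(\tau))$ reaches the current node. By the rectangle property, so does every pair in $\mathcal A\times\mathcal B$, where $\mathcal A=\alpha(T)$ and $\mathcal B=\beta(T)$. Both sets will only shrink, and sliced columns will be constant on $\mathcal A$.

For $S\subseteq O$, an *$S$-fibre* of a set of tuples is a non-empty class of its members that agree on $O\setminus S$. A *fibre* is an $S$-fibre with $|S|=1$. A set is *thick* if all its fibres have size at least $Q^{-D/100}|\Sigma|$. Thickness survives projecting a column away and fixing its value.

A fibre of a thick set contains at least $Q^{0.99D}$ different contents, whereas a $k$-dimensional affine space contains at most $Q^k$. We can therefore change one column at a time while avoiding a bounded number of affine spaces of bounded dimension. We call such a choice *generic*.

**Selection.** For $\tau\in T$, let $j(\tau)$ be an open column maximising $\mu(\tau_j\mid\tau_{-j})$. For that column put $h(\tau)=\lceil\log(|\Sigma|\mu(\tau_j\mid\tau_{-j}))\rceil$. Let $w=30Mb$.

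Suppose a set of measure at least $3/4$ is coloured with at most $Q^{20M}$ colours. Among its tuples with $h(\tau)\ge-1$, take a heaviest class on which the colour, $j(\tau)$ and $h(\tau)$ are constant. Repeatedly delete what remains of any fibre of $T$ that retains less than a fraction $2^{-w}$ of its measure. The result is the *selected set* $E$.

**Defects.** For an input $x$, let $[x]$ be the block-diagonal $RD\times N$ matrix of its contents, with one block per stage.

The adversary *records* vectors that span $\mathbb R^K\subseteq\mathbb R^N$. Let $G=\sum zz^\top$ over the recorded vectors. For $z\in\mathbb R^K$ put
$$\|z\|_G=(z^\top G^{-1}z)^{1/2}.$$
This is the least Euclidean norm of a coefficient vector that expresses $z$ through recorded vectors. Hence it never increases with time.

Let $x\in\mathcal A$ and $y\in\mathcal B$ agree on $O\setminus S$, where $S\subseteq O$ has size three. Let $Z=Z(x,y)$ be $[x]-[y]$ with the sliced columns set to zero. The pair is *$S$-regular* if the submatrix $Z_S$ of columns in $S$ has rank three.

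For a regular pair, pick by a fixed rule three *pivot rows* on which $Z_S$ is invertible. Multiplying these rows of $Z$ by that inverse gives a matrix $P(x,y)$ with rows
$$p_s\in e_s+\mathbb R^K\qquad(s\in S).$$
By Cramer's rule its entries are at most $6Q^3$ in absolute value. The rows of $Z-Z_SP(x,y)$ lie in $\mathbb R^K$. Let $q$ be one of largest $G$-norm, and call $\|q\|_G$ the *defect* of the pair.

**Rounds.** For each $\tau\in T$, choose a triple $S\ni j(\tau)$ and $y(\tau)\in\mathcal B$ such that $(\alpha(\tau),y(\tau))$ is $S$-regular with the largest possible defect. Regular pairs exist by a generic choice. Colour $\tau$ by:

- the triple $S$, the indices of the pivot rows, and the index of the row giving $q$;
- these four rows of $[\alpha(\tau)]$ and of $[y(\tau)]$;
- the node that the pair reaches after $Mb$ further bits, or its leaf if it stops earlier.

There are at most $Q^{9M+7}$ colours. Select $E$. Its colour determines $q$ and the three vectors $p_s$, which we record.

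Move $S$ from $O$ to $K$, and replace $\mu$ by the marginal of $\mu(\cdot\mid E)$ on the remaining open columns. For each tuple in the new support, choose an extension $\tau\in E$ and assign it the pair $(\alpha(\tau),y(\tau))$.

**Slices.** To slice an open column $l$, choose for each $\tau$ an input $y(\tau)\in\mathcal B$ that agrees with $\tau$ on $O\setminus\{l\}$. There are two kinds of slice.

- In a *separating* slice, the contents of column $l$ differ in some row. The colour is the index of that row together with that row of both matrices.
- In a *certifying* slice for $f\in\mathbb F$, the contents of column $l$ agree and the keys have inner product $f$. All tuples for which this is possible receive the same colour.

Select $E$, and condition $\mu$ on $E$ and on one value of $\tau_l$. Remove $l$ from $O$ and keep the pairs $(\alpha(\tau),y(\tau))$.

A row named in a selected colour is *frozen*: from then on it is constant on $\mathcal A$ and constant on $\mathcal B$. Its two values agree on the open columns.

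> **Algorithm 1: The adversary**
>
> 1. Start at the root with all columns open, $\mu$ uniform, and $\alpha,\beta$ the identity.
> 2. While some column is open:
>    - perform a round;
>    - for each stage now left with one, two or three open columns, apply separating slices to all but one of them and a certifying slice to the last.

Before a round, every unfinished stage has at least four open columns, so no round exhausts a stage. At most nine slices follow each round.

The next two propositions hold for every initial segment of the run. They are proved in Appendices A.1 and A.2. For $S\subseteq O$, define
$$\Gamma_\mu(S)=|\Sigma|^{|S|}\sum_{\tau_{-S}}\max_{\tau_S}\mu(\tau).$$

**Proposition 6.** *The values in the slices can be chosen so that every selected set is non-empty and thick, and $\Gamma_\mu(\{l\})\le Q^{D/100}$ for all open $l$ at all times.*

**Proposition 7.** *Every released column $l$ satisfies $\|e_l\|_G\le Q^{O(\log N)}$. The implied constant does not depend on $C_0$.*

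### 3.2 The lower bounds

*Proof of Theorem 5.* Consider a stage that is about to be sliced. We construct its certificate.

On this stage's columns, each recorded vector is a combination of frozen rows of $[x]-[y]$ with coefficients of size $Q^{O(1)}$. Proposition 7 therefore gives a vector $\varphi\in\mathbb R^D$, supported on the stage's frozen rows, with $\|\varphi\|_\infty\le Q^{O(\log N)}$ and $\varphi\cdot(a_l-b_l)=1$ for all its released columns $l$.

After a separating slice that uses row $i$, replace $\varphi$ by $Q\varphi\pm e_i$, with the sign of the new difference. All released and separated columns of the stage then satisfy $\varphi\cdot(a_l-b_l)\ge1$. This update happens at most three times.

Multiplying by $DQ$ and rounding makes $\varphi$ integral and preserves these inequalities. Put
$$\psi=(\varphi,\,-\varphi\cdot b_1,\dots,-\varphi\cdot b_M).$$
This vector depends only on frozen rows. We fix $C_0$ so that $\|\psi\|_\infty\le B$.

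Let $f\in\mathbb F$ encode $\psi$ with either flag. We check that the certifying slice for $f$ is possible. By Lindsey's lemma (see [5]), for $V_0,V\subseteq\mathbb F^4$ the number of pairs in $V_0\times V$ with inner product $f$ differs from $|V_0||V|/|\mathbb F|$ by at most $|\mathbb F|^2\sqrt{|V_0||V|}$.

Fix a fibre of the stage's last open column $l$, and fix a content. Let $V$ be the keys that occur with this content, and let $V_0\subseteq V$ be those without a suitable partner in $V$. Then $|V_0||V|\le|\mathbb F|^6$, so $|V_0|\le|\mathbb F|^3$. Each fibre thus contains at most $|\Sigma|/|\mathbb F|$ uncoloured tuples. Their total measure is at most $\Gamma_\mu(\{l\})/|\mathbb F|\le1/4$.

After the slice, Alice's content and key in column $l$ are constant. Hence the stage is certified for every pair in $\mathcal A\times\mathcal B$.

Use flag one in all certifying slices except the very last. There are at least $R(M-3)/3\ge RM/12$ rounds. A protocol of cost at most $RM^2b/12$ has therefore reached a leaf before the last slice. The two choices of the last flag give valid inputs at this leaf with different answers. ∎

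*Proof of Theorem 1.* With $\ell=\log d$, take
$$D=\Big\lfloor c_1\min\Big\{d,\frac{\log n}{\ell^2}\Big\}\Big\rfloor,\quad M=\Big\lfloor\frac{D}{2\cdot10^5\ell}\Big\rfloor,\quad R=D\Big\lfloor\frac{d-1}{9D}\Big\rfloor,\quad b=\Big\lfloor\frac{c_2\log n}{D\ell}\Big\rfloor.$$
Choose $c_2$ so small that the domain of Proposition 4 has at most $n$ points. Then choose $c_1\le1/20$ so small that $b\ge2\ell$. For large $C$, condition (1) holds and $R=\Theta(d)$. Pad the domain and the dimension. Theorem 5 gives the bound $\Omega(dM^2b)=\Omega(dD\log n/\ell^3)$. ∎

*Proof of Theorem 2.* Take $R=1$, $D=\lfloor d/2\rfloor$, $M$ as above, and $b=\lfloor c_2\log(1/\varepsilon)/\ell\rfloor$ for a small constant $c_2$. Alice's function is the distance to the convex hull of the points $w^A(j)/(dQ)$, and Bob's is defined likewise. After the protocol, each announces whether their own value at the output is at most $\varepsilon$.

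Run the adversary against this extended protocol. If the last slice is certifying, the hulls meet and both announcements are positive. If it is made separating instead, the construction above gives a $\psi$ with $\psi\cdot w^A(j)\ge1$ and $\psi\cdot w^B(j)\le0$ for all $j$. The hulls are then at distance at least $1/(d^2QB)\ge3\varepsilon$, so one announcement is negative. As before, the cost must be $\Omega(M^2b)$. ∎

## 4 Discussion and Future Work

**What about small domains?** Theorem 1 is tight up to logarithms when $\log n$ is at least about $d$. Below that it gives $\tilde\Omega(d\log^2n)$. For $n$ polynomial in $d$ it gives nothing new.

**Does the bound hold for randomised protocols?** Our proof does not show this. Random hashing finds the equal columns cheaply, so a randomised lower bound would need different instances.

**What about short coordinates?** We bound the number of domain points, but their coordinates are very long. The result therefore does not close the gap for linear programs with bounded bit length studied by Vempala, Wang, and Woodruff [13].

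## 5 Conclusion and Related Work

Over large finite domains, the deterministic cost of learning a halfspace properly is $\tilde\Theta(d^2\log n)$, against $\tilde\Theta(d\log n)$ for improper learning. Distributed learning of linear separators was studied by Balcan et al. [3] and Daumé III et al. [6]. Kane et al. [9] related proper learning to convex set disjointness. The closest earlier work is that of Braverman et al. [4], which supplies both upper bounds and the linear lower bound.

Several ingredients of our proof have known origins. Thick sets go back to Raz and McKenzie [11]. Loff and Mukhopadhyay [10] used them to show that detecting a single equal pair among many is hard for deterministic protocols. We additionally need all unequal pairs to be separated by one functional with small coefficients, which is the purpose of Proposition 7.

Hiding a certificate at a location that is hard to find follows the cheat sheets of Aaronson, Ben-David, and Kothari [1] and of Anshu et al. [2]. Göös, Pitassi, and Watson [8] took conjunctions of problems with unambiguous certificates to separate communication from partition number. The harmonic sum in Appendix A.1 adapts the analysis of a game of Dietz and Sleator [7].

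## 6 Proof of Proposition 4

We first reduce to the feasibility of linear inequalities. Split the stages into groups of $D$, and give different groups disjoint variables.

A group has a shared vector $z\in\mathbb R^{D+M}$. Each of its stages $t=1,\dots,D$ has a scalar $c_t$ and three pairs of variables. There are at most $9R$ variables in total.

For a pair $(p,p')$ and an integer $k$, consider the affine form $p'-2kp+k^2$. *Setting the pair to $k_0$* means taking $(p,p')=(k_0,k_0^2)$, and the form then equals $(k-k_0)^2$. Identify keys and field elements with integers in $[1,|\mathbb F|^4]$. Denote the forms of the three pairs by $I_t(j)$, $J_t(u)$ and $L_t(f)$.

Put $H=|\mathbb F|^8$ and $\delta=H^{-5}$. Both $M^2$ and every $|\psi\cdot w|$ are at most $H$.

For each stage $t$ and column $j$, Alice imposes
$$I_t(j)\ge0,\qquad J_t(u_j)\le HI_t(j),\qquad L_t(f)\ge1\ \text{ for all $f$ with flag zero}.\tag{2}$$
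Bob imposes
$$L_t(\langle u,v_j\rangle)\le H\big(I_t(j)+J_t(u)\big)\quad\text{for all }u\in\mathbb F^4.\tag{3}$$

For indices $j_1,\dots,j_t$ and $f\in\mathbb F$ encoding $\psi$, define
$$\Phi^A=\psi\cdot\Big(z-\sum_{l<t}\delta^lw_l^A(j_l)\Big)+c_t,\qquad \Xi=4H\Big(\delta^{t+1}L_t(f)+\sum_{l<t}I_l(j_l)\Big).$$
Here the subscript of $w$ is the stage, and $\Phi^B$ is defined likewise. Whenever $\psi\cdot w_t^A(j)\ge\mathbf 1[j\ne j_t]$ for all $j$, Alice imposes
$$\Phi^A\ge\delta^tI_t(j_t)/M^2-\Xi.\tag{4}$$
Whenever $\psi\cdot w^B_t(j)\le0$ for all $j$, Bob imposes
$$\Phi^B\le\Xi.\tag{5}$$

A constraint (4) or (5) is determined by its stage, the indices, $f$, and fewer than $D$ integers $\psi\cdot w_l(j_l)$ of size at most $(DQ+1)B$. Hence all constraints come from a fixed list of length $2^{O(Db\log N)}$.

For a valid input, let $j_t^*$ be the equal column of stage $t$ and $w_t^*$ its common vector. Let $f_t^*$ be the inner product of its keys, and $\psi_t^*$ the vector that $f_t^*$ encodes.

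**If all flags are one, the system is feasible.** Set the three pairs of stage $t$ to $j_t^*$, $u_{j_t^*}$ and $f_t^*$. Put
$$z=\sum_l\delta^lw_l^*,\qquad c_t=-\psi_t^*\cdot\sum_{l>t}\delta^lw_l^*.$$
Then (2) and (3) hold. If $j_l\ne j_l^*$ for some $l<t$, we have $\Xi\ge4H$ and $|\Phi^A|,|\Phi^B|\le3H$, which gives (4) and (5). Otherwise
$$\Phi^A=\Phi^B=\delta^t\,\psi\cdot w_t^*+(\psi-\psi_t^*)\cdot\sum_{l>t}\delta^lw_l^*.$$
The second term vanishes if $f=f_t^*$. If $f\ne f_t^*$, its absolute value is at most $4H\delta^{t+1}\le\Xi$. The first term is at least $\delta^tI_t(j_t)/M^2$ when Alice imposes (4), and at most zero when Bob imposes (5).

**If the system is feasible, all flags are one.** Fix a feasible point and assume inductively that $I_l(j_l^*)=0$ for $l<t$. For the indices $j_1^*,\dots,j_t^*$ and $f=f_t^*$, both (4) and (5) are imposed, and $\Phi^A=\Phi^B$. Together with (2) and (3), they give
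$$I_t(j_t^*)/M^2\le8H\delta\,L_t(f_t^*)\le8H^2(1+H)\delta\,I_t(j_t^*).$$
By the choice of $\delta$, this forces $I_t(j_t^*)=0$. Then $L_t(f_t^*)\le0$, so the flag is one by (2).

**Passing to convex hulls.** Write each constraint as $g\ge0$, and regard the affine form $g$ as a point of $\mathbb R^{9R+1}$. Let $\mathbf 1$ be the constant form. By Farkas' lemma, every infeasible subsystem has coefficients $\lambda_g\ge0$ with $\mathbf 1+\sum\lambda_gg=0$. The list is finite, so one number $\kappa\ge1$ bounds all these sums $\sum\lambda_g$.

Give Alice the point $\mathbf 1$ and the points $g+\mathbf 1/\kappa$ for her constraints. Give Bob the origin and the points $-\kappa g$ for his.

Evaluation at a feasible point is positive on Alice's points and non-positive on Bob's, so their hulls are disjoint. If the system is infeasible, then
$$\sum_{\text{Alice}}\lambda_g\Big(g+\frac{\mathbf 1}\kappa\Big)+\Big(1-\sum_{\text{Alice}}\frac{\lambda_g}\kappa\Big)\mathbf 1=\sum_{\text{Bob}}\frac{\lambda_g}\kappa(-\kappa g).$$
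All weights are non-negative. They sum to at least one on the left and to at most one on the right. Adding weight on Bob's origin and normalising gives a common point of the hulls. ∎

## A Theory

### A.1 Proof of Proposition 6

Define
$$f_k=\frac1k\log\sum_{|S|=k}\Gamma_\mu(S),$$
with $f_k=-\infty$ if $k>|O|$. Initially $f_k\le\log N$. Marginalising a column outside $S$ cannot increase $\Gamma_\mu(S)$. Conditioning on an event of measure at least $2^{-w}$ multiplies it by at most $2^w$.

**Selection.** Tuples with $h(\tau)<-1$ have measure at most $1/2$. The chosen class therefore has measure at least
$$\big(4Q^{20M}N(\log|\Sigma|+2)\big)^{-1}\ge2N2^{-w}.$$
Each fibre is deleted at most once, so deletions remove measure at most $N2^{-w}$. Thus $\mu(E)\ge2^{-w}$.

Let $j$ and $h$ be the common values of $j(\tau)$ and $h(\tau)$ on $E$. Every fibre of $E$ through $\tau$ has measure at least $2^{-w-h}|\Sigma|\mu(\tau)$. It therefore has at least $2^{-w-h}|\Sigma|$ elements. Applying the measure bound one column at a time also gives
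$$\Gamma_{\mu(\cdot\mid E)}(S)\le2^{|S|(w+h)}.\tag{6}$$

The mean of $|\Sigma|\mu(\tau_j\mid\tau_{-j})$ is at most $\Gamma_\mu(\{j\})$, and this quantity exceeds $2^{h-1}$ on $E$. Hence
$$h\le f_1+w+1.\tag{7}$$

**A round.** Let $\mu'$ be the new measure and $S$ a set of $k$ columns that remain open. On $E$ we have $\mu(\tau_{-j})\le2^{1-h}|\Sigma|\mu(\tau)$. Since $j$ is marginalised,
$$\Gamma_{\mu'}(S)\le2^{w+1-h}\,\Gamma_\mu(S\cup\{j\}).$$
Take the geometric mean of this bound and (6), with weights $k/(k+1)$ and $1/(k+1)$. This eliminates $h$:
$$\Gamma_{\mu'}(S)\le\big(2^{2w+1}\,\Gamma_\mu(S\cup\{j\})\big)^{k/(k+1)}.$$
Summing over at most $N^k$ sets and using Hölder's inequality yields
$$f_k'\le f_{k+1}+\frac{2w+1+\log N}{k+1}\le f_{k+1}+\frac{3w}k.$$

**A slice.** Draw the value of $\tau_l$ from $\mu(\cdot\mid E)$. For $l\notin S$, the mean of $\Gamma_{\mu'}(S)$ is $\Gamma_{\mu(\cdot\mid E)}(S)$. For each $k$, consider the ratio of $\sum_{|S|=k}\Gamma_{\mu'}(S)$ to its mean. These ratios have expected sum at most $N$, so some value makes all of them at most $N$. With this value, $f_k'\le f_k+2w/k$ for all $k$.

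**Conclusion.** At most nine slices follow a round. By induction,
$$f_k\le\log N+21w\sum_{i=k}^N\frac1i$$
at all times. Thus $f_1+2w+1\le30w\log N\le Db/100$ by (1). This bounds $\Gamma_\mu(\{l\})$, and with (7) it shows that $E$ is thick. ∎

### A.2 Proof of Proposition 7

Fix $\Lambda\ge1$. Call a round *clean* if its recorded vector satisfies $\|q\|_G<\Lambda$. Here $O$, $K$ and $G$ refer to the start of the round.

Let $\mathcal E=\alpha(E)$ for the round's selected set $E$, and let $j$ be the common value of $j(\tau)$ on $E$. The sets $\mathcal E$ of successive rounds are nested. Because defects were maximised, in a clean round every $S$-regular pair in $\mathcal E\times\mathcal B$ with $j\in S$ has defect below $\Lambda$.

Two members of $\mathcal E$ are *neighbours* if they differ in exactly one open column. We write $X\approx Y$ if all rows of $X-Y$ lie in $\mathbb R^K$ and have $G$-norm at most $Q^{O(1)}\Lambda$. All implied constants are independent of $\Lambda$ and $C_0$.

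We first show that Alice's matrix is locally almost linear in a clean round.

**Lemma 8.** *In a clean round there are* slopes *$\rho_l(x)\in e_l+\mathbb R^K$, for $x\in\mathcal E$ and $l\in O$, with entries at most $6Q^3$ in absolute value and the following properties.*

*(a) For the three columns $s$ released in the round, $\rho_s(x)\approx p_s$.*

*(b) If $x_1,x_2$ are within distance $Q^5$ of $x$ in the neighbour graph, then $\Delta=[x_1]-[x_2]$ satisfies $\Delta\approx\sum_{l\in O}\Delta_l\,\rho_l(x)^\top$, where $\Delta_l$ is column $l$ of $\Delta$.*

*Proof.* Fix a triple $S\ni j$ and an $S$-fibre of $\mathcal E$. Consider only inputs with the corresponding values on $O\setminus S$.

Given a regular pair $(x,y)$, choose $x'\in\mathcal E$ and $y'\in\mathcal B$ generically, so that the nine columns of $Z(x,y)_S$, $Z(x',y)_S$ and $Z(x,y')_S$ are linearly independent. Since
$$Z(x',y')=Z(x',y)+Z(x,y')-Z(x,y),$$
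all four pairs are regular. With $P'=P(x',y')$, the bound on their defects gives
$$Z(x',y)_S\big(P(x',y)-P'\big)+Z(x,y')_S\big(P(x,y')-P'\big)-Z(x,y)_S\big(P(x,y)-P'\big)\approx0.$$
Inverting a non-singular $9\times9$ integer submatrix shows that $P(x,y)\approx P'$.

One generic pair serves any two given regular pairs. Hence all regular pairs satisfy $P(x,y)\approx P$, where $P$ is the matrix of one of them. For $x,x'$ in the fibre, comparison with a $y$ that is regular for both gives
$$[x]-[x']\approx([x]-[x'])_S\,P.\tag{8}$$

Define $\rho_l(x)$ as row $l$ of $P$ for the fibre through $x$ of some triple containing $j$ and $l$. By thickness, $x$ has a neighbour whose content differs in column $l$. Applying (8) to this neighbour shows that all such triples give the same slope up to $\approx$. This proves (a), because each $x\in\mathcal E$ belongs to a regular pair whose matrix has the recorded rows $p_s$.

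If $x,x'$ are neighbours in column $l'$, a triple containing $j,l,l'$ shows that $\rho_l(x)\approx\rho_l(x')$. Summing (8) along paths from $x$ proves (b). ∎

Next we show that between two clean rounds the slopes change substantially in only a few directions.

**Lemma 9.** *Let rounds $r$ and $r+m$ be clean, with sets $\mathcal E\supseteq\mathcal E'$ and slopes $\rho,\rho'$. Let $O',G'$ belong to round $r+m$, and let $S$ be the $3m$ columns released in rounds $r,\dots,r+m-1$.*

*For every $x'\in\mathcal E'$ there are $x\in\mathcal E$ and $J_0\subseteq O'$ with $|J_0|\le m-1$ such that the following holds. For every $l\in O'$, the vector $d_l=\rho_l'(x')-\rho_l(x)$ is within $G'$-distance $Q^{O(1)}\Lambda$ of a combination of the $d_i$ $(i\in J_0)$ and the $\rho_s(x)$ $(s\in S)$ with coefficients in $[-Q,Q]$.*

*Proof.* Call $J\subseteq O'$ *dependent at $x$* if there are integers $c_i\in(-Q,Q)$ for $i\in J\cup S$, not all zero on $J$, with
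$$\Big\|\sum_{l\in J}c_l\big(\rho'_l(x')-\rho_l(x)\big)-\sum_{s\in S}c_s\rho_s(x)\Big\|_{G'}\le Q^{C}\Lambda.\tag{9}$$
Otherwise call $J$ *free*. Here $Q^C\Lambda$ is at least twice the error in Lemma 8(b).

It suffices to find an $x$ at which no set of size $m$ is free. Indeed, take a maximal free set $J_0$. For $l\notin J_0$, a relation (9) for $J_0\cup\{l\}$ has $c_l\ne0$, and we can solve it for $d_l$.

Let $V_k$ be the ball of radius $k$ around $x'$ in $\mathcal E'$. As $|\mathcal E'|\le|\Sigma|^N$, some $k\le N^2\log|\Sigma|\le Q^4$ satisfies $|V_{k+N}|\le2|V_k|$.

Fix a set $J$ of size $m$ and a $J$-fibre $F$ of $\mathcal E'$ that meets $V_k$. Changing the columns of $J$ one at a time gives
$$|F\cap V_{k+N}|\ge Q^{0.99mD}|\mathbb F|^{4m}.\tag{10}$$

Let $F_0$ be the set of points of $F\cap V_k$ at which $J$ is free. For $x\in F_0$, let $W(x)$ be the set reached from $x$ in the earlier family $\mathcal E$ by changing the columns of $S\cup J$ one at a time. By thickness,
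$$|W(x)|\ge Q^{-0.04mD}|\Sigma|^{4m}.$$
Columns sliced between the two rounds are constant on $\mathcal E'$. All sets $W(x)$ therefore lie in one $(S\cup J)$-fibre of $\mathcal E$, which has at most $|\Sigma|^{4m}$ elements.

Suppose $W(x_1)$ meets $W(x_2)$. Then $x_1,x_2$ are within distance $2N$ in $\mathcal E$. Apply Lemma 8(b) to $\Delta=[x_1]-[x_2]$ twice: around $x_1$ in $\mathcal E$, and around $x'$ in $\mathcal E'$. Subtracting shows that every row of $\Delta_{J\cup S}$ satisfies inequality (9) at $x_1$. Since $J$ is free there, $\Delta_J=0$.

Thus $x_1$ and $x_2$ differ on $O'$ only in the keys of $J$. Each point consequently lies in at most $|\mathbb F|^{4m}$ of the sets $W(x)$, and
$$|F_0|\le Q^{0.04mD}|\mathbb F|^{4m}.$$
Compare this with (10) and sum over $F$ and $J$. At most $N^mQ^{-0.95mD}|V_{k+N}|<|V_k|$ points of $V_k$ have a free set of size $m$. ∎

*Proof of Proposition 7.* Let $\nu(\Lambda)$ be the number of rounds in the given segment that are not clean. We show that, for an absolute constant $C_1$,
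$$\nu(Q^{C_1}\Lambda)\le\nu(\Lambda)/2.\tag{11}$$

**Auxiliary vectors.** The first round has $K=\emptyset$. It is clean, and its slopes are $\rho_l=e_l$. Choose any point of $\mathcal E$ in the last clean round. Going backwards, apply Lemma 9 to consecutive clean rounds to choose a point in each of them.

For consecutive clean rounds $r$ and $r+m$, introduce *auxiliary vectors* at the start of round $r+m$. They are the $d_i$ with $i\in J_0$, and the $\rho_s(x)$ for columns released strictly between the two rounds. In total there are at most $4\nu(\Lambda)$ of them. Each lies in the current space $\mathbb R^K$ and has Euclidean norm $Q^{O(1)}$.

At any time, put
$$\tilde G=G+\Lambda^{-2}\sum_{v\text{ auxiliary}}vv^\top,$$
summing over the vectors introduced so far. Auxiliary vectors have $\tilde G$-norm at most $\Lambda$, and recorded vectors have $\tilde G$-norm at most one.

By Lemmas 9 and 8(a), each slope changes by at most $Q^{O(1)}\Lambda$ in $\tilde G$-norm from one clean round to the next. There are at most $N$ such changes, and their norms add. Hence there is $\Lambda'=Q^{O(1)}\Lambda\ge1$ with
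$$\|p_s-e_s\|_{\tilde G}\le\Lambda'\tag{12}$$
for every column $s$ released in a clean round.

**A potential.** Let $\eta=1/(N\Lambda'^2)$ and consider
$$\Theta=\log\det(\tilde G+\eta I)-\log\det G$$
on $\mathbb R^K$. It starts at zero and is never negative. We compute its changes with the identity $\det(A+vv^\top)=(1+v^\top A^{-1}v)\det A$. In each round we record $q$ first and then the three vectors $p_s$.

1. An auxiliary vector $v$ raises $\Theta$ by at most $\log(1+\|v\|_2^2/(\eta\Lambda^2))=O(b)$.

2. Recording $p_s=e_s+g$ adds one dimension and leaves $\det G$ unchanged. It raises $\Theta$ by
$$\log\big(1+\eta+\eta\,g^\top(\tilde G+\eta I)^{-1}g\big).$$
This is always at most $\log(2+\|g\|_2^2)=O(b)$. In a clean round it is at most $3/N$ by (12).

3. Recording $q$ changes $\Theta$ by
$$\log\frac{1+q^\top(\tilde G+\eta I)^{-1}q}{1+\|q\|_G^2}\le0.$$
The numerator is at most $1+\|q\|_2^2/\eta\le Q^{O(1)}\Lambda^2$. If $\|q\|_G\ge Q^{C_1}\Lambda$, the potential therefore falls by at least $(2C_1-O(1))b$.

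Summing these changes gives
$$(2C_1-O(1))\,b\,\nu(Q^{C_1}\Lambda)\le3+O(b)\,\nu(\Lambda).$$
For large $C_1$ we get $\nu(Q^{C_1}\Lambda)\le(\nu(\Lambda)+1)/4$. As both counts are integers, (11) follows.

**Conclusion.** We have $\nu(1)\le N/3$, so every round is clean for $\Lambda=Q^{C_1\lceil\log N\rceil}$. For this $\Lambda$ there are no auxiliary vectors, and $\tilde G=G$. By (12), every released column satisfies $\|e_s\|_G\le1+\Lambda'=Q^{O(\log N)}$. ∎
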